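# The Product Cut Likelihood Is Critical

Claude

*Autonomous unpublished manuscript*

## Abstract

The Product Cut of Bresson, Laurent, Szlam and von Brecht comes from a product of page-rank probabilities, which they read as a likelihood of a graph partition. We ask what happens if this likelihood is normalized and a partition is drawn from it. For any fixed number of clusters and any fixed page-rank parameter $\alpha$, we show how to draw from it in polynomial time on every weighted graph. We also show that, on every graph, a draw has asymptotically the purity of a random guess. Both facts fail for each power $\beta>1$ of the likelihood once $\alpha$ is close to one. Draws then detect clusters, and sampling is NP-hard.

## 1 Introduction

We study the following random partition of a weighted graph $\mathcal G=(V,W)$ on $n$ vertices. Let $\mathbf{pr}_A$ be the personalized page-rank vector of a set $A$, with parameter $0<\alpha<1$. For a partition $\mathcal P=(A_1,\dots,A_R)$ put

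$$\mathcal L(\mathcal P)=\prod_{r=1}^R\prod_{i\in A_r}\mathbf{pr}_{A_r}(i),\qquad \mu_\beta(\mathcal P)=\frac{\mathcal L(\mathcal P)^\beta}{Z_\beta},\qquad Z_\beta=\sum_{\mathcal P}\mathcal L(\mathcal P)^\beta. \tag{1}$$

The Product Cut of [4] is a constant multiple of $\mathcal L^{-1/n}$. Its authors motivate $\mathcal L$ as a "formal likelihood" and then maximize it, which is the limit $\beta\to\infty$. We take the likelihood literally. Can one sample from $\mu_1$, and does a sample find the clusters?

The answers are yes and no, respectively, on every graph and for every $\alpha$. Both answers are reversed in the worst case as soon as

$$\beta\,\gamma^2(3-2\gamma)\ge 1,\qquad\text{where}\quad \gamma:=\frac{\alpha}{\alpha+R(1-\alpha)}. \tag{2}$$

Any $\beta>1$ satisfies (2) for $\alpha$ near one. Thus $\beta=1$ is the largest exponent at which samples are uninformative for all $\alpha$ and all graphs. Unless NP = RP, it is also the largest exponent at which sampling takes polynomial time for each $\alpha$. This is the sense in which the likelihood is critical.

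Clustering objectives have been studied at positive temperature before, for instance modularity in [14], but we know of no earlier work on (1). For the ordinary cut the corresponding distribution is the ferromagnetic Potts model, whose partition function is #BIS-hard to approximate when $R\ge3$ [8]. With a balance constraint, even $R=2$ becomes NP-hard beyond a threshold that depends on the maximum degree [5]. The likelihood (1) is multi-way, balanced and non-local, yet our sampler needs no assumption on degrees or weights.

The closest algorithmic result is Barvinok's formula [2], which writes the permanent of a positive definite matrix with spectrum in $[1,2]$ as a log-concave integral. We show that the cut term of the Product Cut describes a random map of $V$ into itself, and that a vector-valued form of his formula applies to this map. Most of the work then goes into the balance term, which we prove costs only a polynomial factor.

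## 2 The Random Map Model

Throughout, $V=\{1,\dots,n\}$ with $n\ge R\ge2$. The matrix $W$ is symmetric and non-negative, and $D=\mathrm{diag}(W\mathbf 1)$ has positive diagonal. Partitions are ordered and have non-empty parts. A *labeling* is any $\sigma:V\to\{1,\dots,R\}$, with classes $A_r=\sigma^{-1}(r)$, so partitions are the surjective labelings. We write $\theta_r=|A_r|/n$ and $H(\sigma)=-\sum_r\theta_r\log\theta_r$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\alpha,\beta,R$ unless stated otherwise.

Set $\delta=1-\alpha$. As in [4], $\mathbf{pr}_A=\Omega\mathbf 1_A/|A|$, where

$$\Omega=(\omega_{ij})=\delta(\mathrm{Id}-\alpha WD^{-1})^{-1}=DK,\qquad K=\delta(D-\alpha W)^{-1}.$$

The matrix $\Omega$ is column stochastic with $\omega_{ii}\ge\delta$, and $K$ is symmetric positive definite. Let $u=\Omega\mathbf 1$, and let $Q_{ij}=\omega_{ij}/u_i$, so that $Q$ is row stochastic.

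We picture a map $\psi:V\to V$ as the directed graph with arrows $i\to\psi(i)$. Each connected component contains exactly one cycle, where a fixed point counts as a cycle. Let $\mathrm{cyc}(\psi)$ be the number of cycles, and define

$$q(\psi)=\prod_i Q_{i\psi(i)},\qquad Y=\sum_\psi R^{\mathrm{cyc}(\psi)}q(\psi).$$

Call $(\psi,\sigma)$ *compatible* if $\sigma\circ\psi=\sigma$, and give each compatible pair the probability $\mathbb P(\psi,\sigma)=q(\psi)/Y$. Under $\mathbb P$ the map has law $R^{\mathrm{cyc}(\psi)}q(\psi)/Y$, and its components receive independent uniform labels. This coupling is modeled on that of Edwards and Sokal [6]. Without the factor $R^{\mathrm{cyc}}$, the components would form a distance dependent Chinese restaurant process [3].

The balance term enters through

$$\mathrm{bal}(\sigma)=e^{-n(\log R-H(\sigma))}\,\mathbf 1\{\sigma\text{ is surjective}\}\in[0,1],\qquad \rho=\mathbb E\,\mathrm{bal}(\sigma).$$

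**Theorem 1** *Draw $(\psi,\sigma)$ from $\mathbb P$ and accept it with probability $\mathrm{bal}(\sigma)$. Given acceptance, $\sigma$ has law $\mu_1$. Moreover $Z_1=(R/n)^n\,Y\rho\,\prod_iu_i$.*

**Proof.** For a partition $\sigma$ we have $\prod_r|A_r|^{-|A_r|}=(R/n)^n\,\mathrm{bal}(\sigma)$. Expanding the product gives $\prod_i(Q\mathbf 1_{A_{\sigma(i)}})_i=\sum_{\psi:\,\sigma\circ\psi=\sigma}q(\psi)=Y\,\mathbb P(\sigma)$. Hence $\mathcal L(\sigma)=(R/n)^n\,Y\,\mathbb P(\sigma)\,\mathrm{bal}(\sigma)\prod_iu_i$. $\square$

Two estimates make this representation useful. The first says that the map has no giant component. Write $\mathcal O(x)=\{x,\psi(x),\psi^2(x),\dots\}$ for the orbit of $x$, and let $\mathcal O^+(x)=\mathcal O(x)\cup\psi^{-1}(\mathcal O(x))$.

**Theorem 2** *For each $\zeta>0$ there is $C=C(\zeta,\alpha,R)$ such that, on every graph, the following holds with $\mathbb P$-probability at least $1-n^{-\zeta}$. Every vertex $x$ has $|\mathcal O^+(x)|\le C\log n$, and every component has at most $Cn^\gamma\log^2n$ vertices.*

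The second says that acceptance is not too rare.

**Theorem 3** *On every graph $\rho\ge n^{-C}$. If $\alpha<4R/(4R+1)$, then $\rho\ge c$.*

The condition on $\alpha$ covers all the experiments of [4], where $\alpha=0.9$ and $R\ge4$. In general Theorem 3 is not a direct consequence of Theorem 2. Acceptance requires class sizes to agree to within about $\sqrt n$, while the bound $n^\gamma$ on components may be far larger. We instead repair the imbalance by turning $O(\log n)$ arrows into fixed points. Both proofs are in the supplementary material.

### 2.1 (Dis-)Order Properties of the Likelihood and Its Powers

Given a ground truth $(B_1,\dots,B_R)$, the quality measure used in [4] is $\mathrm{Purity}(\mathcal P)=\frac1n\sum_r\max_s|A_r\cap B_s|$. Every partition has purity at least $\max_s|B_s|/n$. A draw from the likelihood asymptotically does no better.

**Theorem 4** *For every graph and every ground truth, with $\mu_1$-probability at least $1-1/n$,*

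$$\mathrm{Purity}(\mathcal P)\le\max_s\frac{|B_s|}{n}+C\,n^{-(1-\gamma)/2}\log^{3/2}n .$$

**Proof.** By Theorem 3 we can fix $\zeta$, independently of the graph, so that $2n^{-\zeta}\le\rho/n$. Condition on a map $\psi$ that satisfies the conclusion of Theorem 2 for this $\zeta$. Then $|A_r\cap B_s|$ has mean $|B_s|/R$, and it is a sum of independent terms, one in $[0,|\mathcal C|]$ for each component $\mathcal C$. Also $\sum_{\mathcal C}|\mathcal C|^2\le Cn^{1+\gamma}\log^2n$. By Hoeffding's inequality, outside an event of probability $n^{-\zeta}$,

$$|A_r\cap B_s|\le |B_s|/R+Cn^{(1+\gamma)/2}\log^{3/2}n\qquad\text{for all }r,s.$$

So these bounds fail with $\mathbb P$-probability at most $2n^{-\zeta}$. Theorem 1 gives $\mu_1(\cdot)\le\mathbb P(\cdot)/\rho$. $\square$

Theorem 4 applies even to $R$ disjoint cliques. On that graph, a higher power of the likelihood behaves very differently.

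**Theorem 5** *Assume (2). Let $\mathcal G$ consist of $R$ disjoint cliques of size $m$, taken as ground truth. As $m\to\infty$, the purity of a draw from $\mu_\beta$ tends in probability to a constant $x_+>1/R$. For fixed $\beta>1$, we have $x_+\to1$ as $\alpha\to1$.*

For example, with $\alpha=0.9$ and $R=4$, condition (2) already holds at $\beta=1.3$. The proof is in the supplementary material.

## 3 The Algorithm

By Theorems 1 and 3, it remains to sample the map. Cycle popping samples such maps when the weight per cycle is at most one [11], but here the weight is $R$. We pass instead to a continuous variable with a convex energy.

Let $\Lambda=\mathrm{diag}(K\mathbf 1)$, so that $Q=\Lambda^{-1}K$, and put $\bar Q=\Lambda^{-1/2}K\Lambda^{-1/2}$. This matrix is positive definite and diagonally similar to $Q$. Its eigenvalues therefore lie in $(0,1]$, and its principal submatrices $\bar Q[S]$ have the same permanents as those of $Q$. For $\xi\in\mathbb C^{n\times(R-1)}$, with the Euclidean norm, define

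$$f=\bar Q^{1/2}\xi,\qquad s_i=\sum_{r<R}|f_{ir}|^2,\qquad U(\xi)=\|\xi\|^2-\sum_i\log(1+s_i).$$

---

**Algorithm 1** Sampling the Product Cut likelihood

**repeat**

1. Draw $\xi$ from the density proportional to $e^{-U}$.
2. Independently put each $i$ in $S_r$ with probability $|f_{ir}|^2/(1+s_i)$, for $r<R$, and otherwise in $S_R$.
3. For $r<R$, let $\psi|_{S_r}$ be a permutation of $S_r$ drawn with probability proportional to $\prod_{i\in S_r}Q_{i\psi(i)}$. For $i\in S_R$, independently draw $\psi(i)\in V$ from row $i$ of $Q$.
4. Obtain $\sigma$ by giving the components of $\psi$ independent uniform labels.
5. Accept $\sigma$ with probability $\mathrm{bal}(\sigma)$.

**until** a labeling is accepted

---

**Theorem 6** *The energy $U$ is convex, and $Y=\pi^{-n(R-1)}\int e^{-U}$. Steps 1–4 produce a pair with law $\mathbb P$, so Algorithm 1 returns a draw from $\mu_1$.*

For $R=2$ the proof shows that $Y=\mathrm{per}(\mathrm{Id}+\bar Q)$. The integral for this permanent and the convexity argument are those of [2].

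**Proof.** Write

$$U=\big(\|\xi\|^2-\|f\|^2\big)+\sum_i\big(s_i-\log(1+s_i)\big). \tag{3}$$

The first term is a positive semidefinite quadratic form. Each remaining term is an increasing convex function of the convex function $s_i\ge0$. So $U$ is convex.

Wick's formula (see [2]) states that $\mathrm{per}\,\bar Q[S]$ is the mean of $\prod_{i\in S}|f_{ir}|^2$ under the Gaussian density $\pi^{-n(R-1)}e^{-\|\xi\|^2}$. Under this density the columns of $f$ are independent. Expanding $\prod_i(1+s_i)$ therefore gives

$$\pi^{-n(R-1)}\int e^{-U}=\sum_{S_1,\dots,S_{R-1}\text{ disjoint}}\ \prod_{r<R}\mathrm{per}\,Q[S_r].$$

Steps 1–2 select each term with probability proportional to its value. Since $Q$ is row stochastic, a term equals the sum of $q(\psi)$ over the maps that permute each of $S_1,\dots,S_{R-1}$. Step 3 selects such a map with probability proportional to $q(\psi)$.

A map permutes a set exactly when that set is a union of its cycles. So each $\psi$ occurs in exactly $R^{\mathrm{cyc}(\psi)}$ terms. The sum is therefore $Y$, and $\psi$ has the required law. $\square$

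To implement the algorithm we use two published results.

* Let $U$ be a convex function on $\mathbb R^d$, given by an evaluation oracle, with $\max(0,\frac12\|\xi\|^2-d)\le U(\xi)\le\|\xi\|^2$. In randomized time polynomial in $d$ and $1/\varepsilon$, one can sample the density proportional to $e^{-U}$ within total variation $\varepsilon$, and estimate $\int e^{-U}$ within a factor $1\pm\varepsilon$. This is a special case of [12].
* The permanent of a non-negative rational matrix has a fully polynomial randomized approximation scheme [9]. By self-reducibility [10], step 3 can therefore be performed within total variation $\varepsilon$ in polynomial time.

**Theorem 7** *Fix $R\ge2$ and a rational $\alpha\in(0,1)$. Given any graph with rational weights, one can sample $\mu_1$ within total variation $\varepsilon$, and estimate $Z_1$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.*

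**Proof.** The bounds required of $U$ follow from (3), from $\|f\|\le\|\xi\|$, and from $0\le\log(1+s)\le1+s/2$. Finite precision causes no difficulty. The matrix $Q$ is rational, $\xi$ may be confined to a ball of polynomial radius, and on this ball $U$ and the probabilities in step 2 have polynomial Lipschitz constants in $\xi$ and $\bar Q^{1/2}$.

Let $\rho_0=n^{-C}$ be the bound of Theorem 3, and run each trial with total variation error at most $\varepsilon\rho_0/10$. A trial then succeeds with probability $(1\pm\varepsilon/10)\rho$, and its law given success is within $\varepsilon/2$ of $\mu_1$. So $O(\rho_0^{-1}\log(2/\varepsilon))$ trials suffice for sampling.

For $Z_1$ we use the formula in Theorem 1. We estimate $Y$ by integration, and $\rho$ by the success rate in $O(\rho_0^{-1}\varepsilon^{-2})$ trials. $\square$

## 4 Hardness of Higher Powers

The exponent one in Theorem 7 cannot be raised.

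**Theorem 8** *Fix $R\ge2$ and rational $\alpha,\beta$ satisfying (2). Unless NP = RP, no randomized polynomial-time algorithm samples $\mu_\beta$ within total variation $1/4$, or estimates $Z_\beta$ within a factor $2$ with probability $3/4$. This holds even for simple unweighted graphs.*

The reduction replaces each vertex of a bisection instance by a large dense block. As in Theorem 5, each block adopts a dominant label. The entropic balance forces every label to dominate equally many blocks, and sparse links between blocks then select a minimum bisection. This follows the plan of [5] for the Ising model at fixed magnetization, with mean-field gadgets in the spirit of [8]. The supplementary material gives the proof.

Together, Theorems 4, 5, 7 and 8 place a statistical boundary and a computational boundary at the exponent that the likelihood interpretation singles out. The sharpness is over the whole range of $\alpha$. For a single $\alpha$ we do not locate the transition, and we prove nothing about $\beta<1$. The degree of the polynomial in Theorem 7 may also grow with $\alpha$ and $R$ once $\alpha\ge4R/(4R+1)$.

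# Supplementary Material

## A Proof of Theorem 2

Put $\lambda=\alpha/(R\delta)$, so that $\gamma=\lambda/(1+\lambda)$. Define a matrix $T$ by $T_{ii}=0$ and

$$T_{ij}=\frac{Q_{ij}}{1+(R-1)Q_{ii}}=\frac{\omega_{ij}}{a_i}\quad(j\ne i),\qquad a_i=u_i+(R-1)\omega_{ii}.$$

A *tree* with root $z$ is a map $F:X\to X\cup\{z\}$ without cycles, where $z\notin X$. Its weight is $T(F)=\prod_{i\in X}T_{iF(i)}$. A self-avoiding directed path is a tree rooted at its endpoint.

**Lemma 1** *Every tree satisfies $\mathbb P(\psi|_X=F)\le R\,T(F)$.*

**Proof.** Condition on $\psi$ outside $X$. This fixes the number $k$ of cycles disjoint from $X$. If $\psi|_X=F$, then any cycle meeting $X$ passes through $z$, so this choice has weight at most $R^{k+1}\prod_{i\in X}Q_{iF(i)}$. Counting only the fixed points in $X$ as new cycles, we see that all choices of $\psi|_X$ together have weight at least $R^k\prod_{i\in X}(1+(R-1)Q_{ii})$. $\square$

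On irregular graphs the row sums of $T$ can be close to one and its column sums can exceed one. Nevertheless $T$ contracts a suitable $\ell^p$ norm.

**Lemma 2** *The column sums of $T$ are at most $\lambda$. Its operator norms on $\ell^2$ and $\ell^{1+\lambda}$ are at most $\sqrt\lambda/2$ and $\gamma$, respectively.*

**Proof.** Let $\kappa_i=R\delta/a_i$, which lies in $(0,1]$ because $a_i\ge R\omega_{ii}$. Then

$$\sum_jT_{ij}=1-\frac{R\omega_{ii}}{a_i}\le1-\kappa_i,\qquad \sum_i\frac{T_{ij}}{\kappa_i}=\frac{1-\omega_{jj}}{R\delta}\le\lambda .$$

The second inequality bounds the column sums. For $p>1$, Hölder's inequality gives

$$\|Tg\|_p^p\le\sum_i(1-\kappa_i)^{p-1}\sum_jT_{ij}|g_j|^p\le\lambda\max_{0\le\kappa\le1}\kappa(1-\kappa)^{p-1}\ \|g\|_p^p .$$

The maximum occurs at $\kappa=1/p$. The resulting constant is $\lambda/4$ for $p=2$, and $\gamma^{p}$ for $p=1+\lambda$. $\square$

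The exponent conjugate to $1+\lambda$ is $1/\gamma$. Lemma 2 therefore yields

$$\sum_{i,j}(T^k)_{ij}\le n\gamma^k,\qquad M:=\max_j\sum_{k\ge0}\sum_i(T^k)_{ij}\le\frac{n^\gamma}{1-\gamma}. \tag{4}$$

**Orbits.** Fix $t>1$ with $\gamma te^{\lambda(t-1)}<1$. By the binomial theorem,

$$t^{|\mathcal O^+(x)|}=t^{|\mathcal O(x)|}\sum_{I\subset\mathcal O^+(x)\setminus\mathcal O(x)}(t-1)^{|I|}.$$

The orbit of $x$, without its closing arrow, is a self-avoiding path $\pi$. Adding the arrows out of $I$ gives a tree. We apply Lemma 1 and sum over all self-avoiding paths $\pi$ with $k$ arrows:

$$\mathbb E\sum_xt^{|\mathcal O^+(x)|}\le R\sum_{k\ge0}\sum_{\pi}T(\pi)\,t^{k+1}\prod_{i\notin\pi}\Big(1+(t-1)\sum_{j\in\pi}T_{ij}\Big)\le Rn\sum_{k\ge0}\gamma^k\big(te^{\lambda(t-1)}\big)^{k+1}\le Cn.$$

The second inequality uses the column sums and (4). By Markov's inequality there is $\ell=C(\zeta,\alpha,R)\log n\ge1$ such that the event $E=\{|\mathcal O^+(x)|\le\ell\text{ for all }x\}$ fails with probability at most $n^{-\zeta}/2$.

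**Components.** We use a tree-graph bound in the manner of [1]. Let $z$ be the least vertex on the cycle of a component $\mathcal C$, and let $x_1,\dots,x_k\in\mathcal C$. Let $\pi_s$ be the path, possibly trivial, that follows $\psi$ from $x_s$ until it first meets $\{z\}\cup\pi_1\cup\dots\cup\pi_{s-1}$. On $E$ this set has at most $k\ell$ vertices.

The paths determine $(x_1,\dots,x_k)$, and they form a tree rooted at $z$ with weight $\prod_sT(\pi_s)$. Apply Lemma 1, and sum over $\pi_k,\dots,\pi_1$ and $z$ in that order. Each path contributes a factor of at most $k\ell M$, so

$$\mathbb E\Big[\mathbf 1_E\sum_{\mathcal C}|\mathcal C|^k\Big]\le Rn\,(k\ell M)^k .$$

The probability that $E$ holds and some component has more than $ek\ell M$ vertices is thus at most $Rne^{-k}$. Taking $k=\lceil\log(2Rn^{1+\zeta})\rceil$ and using (4) finishes the proof. $\square$

## B Proof of Theorem 3

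The inequality $\log t\le t-1$ gives

$$n(\log R-H(\sigma))\le nR\sum_r(\theta_r-1/R)^2. \tag{5}$$

Call $\sigma$ *equitable* if its class sizes differ by at most one. By (5), such a labeling has $\mathrm{bal}(\sigma)\ge e^{-R}$. For the first claim it suffices to prove that $\mathbb P(\sigma\text{ is equitable})\ge n^{-C}$.

Order the components of $\psi$ by decreasing size, breaking ties by least vertex. Let $V_0$ be the union of the first $R^2$ components, or of all of them if there are fewer. Let $\ell=C\log n$ be the orbit bound of Theorem 2 for $\zeta=1$. Let $\mathcal A$ be the set of compatible pairs such that $|\mathcal O^+(x)|\le\ell$ for all $x$, and each label occurs at most $n/R$ times outside $V_0$.

**Step 1: $\mathbb P(\mathcal A)\ge\frac12(n+1)^{-R^2}$.** The orbit condition holds with probability at least $1/2$. Fix such a $\psi$. If $V_0=V$ the label condition is automatic. Otherwise let $w$ be the size of the largest component outside $V_0$, so that $|V_0|\ge R^2w$.

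Divide the components outside $V_0$ into consecutive groups of $R$. Pad the last group with empty components, and give these independent uniform labels too. Let $d_g$ and $d'_g$ be the least and greatest sizes in group $g$. Since $d'_{g+1}\le d_g$, we have $\sum_g(d'_g-d_g)\le w$. Define $v_1,\dots,v_R\in\mathbb Z^R$ by

$$v_s(r)=\sum_gd_g\,\mathbf 1\{\text{member }s\text{ of group }g\text{ has label }r\}.$$

These vectors are independent and identically distributed. Their law is invariant under cyclic shifts of the coordinates and has at most $(n+1)^R$ atoms. The probability that each $v_s$ is the shift of $v_1$ by $s-1$ places is therefore $\sum_v\mathbb P(v_1=v\mid\psi)^R$. By convexity this is at least $(n+1)^{-R(R-1)}$.

On this event $\sum_sv_s(r)=\sum_gd_g$ for every $r$. So the number of vertices outside $V_0$ with any given label is at most

$$\sum_gd_g+Rw\le\frac{n-|V_0|}{R}+Rw\le\frac nR .$$

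**Step 2: repair.** Let $(\psi,\sigma)\in\mathcal A$. In each component of $V_0$, erase the arrow out of the least cycle vertex $z$ to obtain a tree rooted at $z$. List $V_0$ component by component, each in depth-first preorder. Cut the list into $R$ consecutive intervals, possibly empty, and relabel interval $r$ with $r$. By the definition of $\mathcal A$, we can choose the lengths so that the new labeling $\sigma'$ is equitable.

Let $X$ be the union of the sets $\mathcal O^+(x)$, where $x$ ranges over the last vertices of the non-empty intervals. Set $\psi'(i)=i$ on $X$ and $\psi'=\psi$ elsewhere.

We claim that $(\psi',\sigma')$ is compatible. Suppose that $\sigma'(i)\ne\sigma'(\psi(i))$, so that $i\in V_0$. Let $x$ be the last vertex of the interval that contains the earlier of $i$ and $\psi(i)$. Then $x$ lies between them in the list, and hence in their component.

* If $i=z$, then $i\in\mathcal O(x)$.
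* Otherwise $\psi(i)$ is the parent of $i$. A vertex and its descendants are consecutive in preorder, so $x$ is $\psi(i)$ or one of its descendants. Thus $\psi(i)\in\mathcal O(x)$.

In both cases $i\in X$, which proves the claim.

**Step 3: cost of the repair.** The restriction $\psi|_X$ maps $X$ to itself and has at most $R$ components. Also $|X|\le k:=\lceil R\ell\rceil$, and

$$q(\psi)\le q(\psi')\,\delta^{-k}\prod_{i\in X}\omega_{i\psi(i)}.$$

The pair $(\psi,\sigma)$ is determined by $(\psi',\sigma')$, by $\psi|_X$, and by the old labels of at most $R^2$ components.

We now sum $\prod_i\omega_{i\psi(i)}$ over all connected self-maps of subsets of $V$ with at most $k$ vertices. Such a map consists of one arrow out of a cycle vertex $z$ and a tree rooted at $z$. The arrow contributes at most $n^2$. There are at most $4^j$ shapes of rooted trees with $j$ arrows. The embeddings of a given shape have total weight at most one, as we see by summing over one leaf at a time and using that $\Omega$ is column stochastic. The sum is therefore at most $n^24^k$, and

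$$\mathbb P(\mathcal A)\le R^{R^2}\,\delta^{-k}\,(1+n^24^k)^R\ \mathbb P(\sigma\text{ is equitable}).$$

Since $k=O(\log n)$, Step 1 gives $\rho\ge n^{-C}$.

**The case $\alpha<4R/(4R+1)$.** Here $\lambda<4$. Suppose that $i$ and $j$ share a component, and let $z$ be the first vertex on the orbit of $j$ that lies in $\mathcal O(i)$. The paths from $i$ and from $j$ to $z$ form a tree. Lemmas 1 and 2 give

$$\mathbb E\sum_{\mathcal C}|\mathcal C|^2\le R\,\big\|\mathbf 1^{\top}(\mathrm{Id}-T)^{-1}\big\|_2^2\le\frac{Rn}{(1-\sqrt\lambda/2)^2}.$$

Given $\psi$, the right side of (5) has mean $(R-1)\sum_{\mathcal C}|\mathcal C|^2/n$. Jensen's inequality then gives $\mathbb E\,e^{-n(\log R-H)}\ge c$. Non-surjective labelings contribute at most $(1-1/R)^n$ to this mean. So $\rho\ge c/2$ for large $n$, and the first claim covers the remaining $n$. $\square$

## C Proofs of Theorems 5 and 8

Assume (2) throughout. Let $h$ denote the entropy of a probability vector. On the simplex in $\mathbb R^R$ define

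$$\Phi(x)=\sum_r\varphi(x_r),\qquad \varphi(t)=\beta t\log(\delta+\alpha t)-t\log t,\qquad \Phi_*=\max\Phi .$$

**Lemma 3** *The function $\Phi$ has exactly $R$ maximizers $x^{(1)},\dots,x^{(R)}$. Coordinate $r$ of $x^{(r)}$ equals some $x_+>1/R$, and the other coordinates equal some $x_-\in(0,1/R)$. Moreover $\Phi(x)\le\Phi_*-c\min_r\|x-x^{(r)}\|^2$. For fixed $\beta>1$, we have $x_+\to1$ as $\alpha\to1$.*

**Proof.** Let $y=y(t)=\alpha t/(\delta+\alpha t)$. This function is increasing, and $y(1/R)=\gamma$. Differentiation gives

$$t\varphi''(t)=\beta(2y-y^2)-1,\qquad t^2\varphi'''(t)=1-\beta(3y^2-2y^3).$$

On $(0,1)$ both $2y-y^2$ and $3y^2-2y^3$ increase, and the first exceeds the second by $2y(1-y)^2$. By (2), there is thus a $t_*\in(0,1/R)$ with $\varphi''<0$ below $t_*$ and $\varphi''>0$ above it. Also $\varphi'''>0$ on $(0,t_*]$, and $\varphi'''\le0$ on $[1/R,1]$.

Since $\varphi'(0^+)=+\infty$, every maximizer is interior, and its coordinates share one value of $\varphi'$. The second-order condition forbids two coordinates above $t_*$. So exactly one coordinate exceeds $t_*$, and the others equal a common $t\in(0,t_*]$. This $t$ is a zero of

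$$G(t)=\varphi'(t)-\varphi'(1-(R-1)t).$$

The signs of $\varphi'''$ make $G$ convex on $(0,t_*]$. As $G(0^+)=+\infty$ and $G(t_*)<0$, there is exactly one zero $x_-$, and

$$G'(x_-)=\varphi''(x_-)+(R-1)\varphi''(x_+)<0,\qquad x_+=1-(R-1)x_- .$$

If $\sum_rv_r=0$, then $v_1^2\le(R-1)\sum_{r\ge2}v_r^2$. The Hessian at $x^{(1)}$ in direction $v$ is therefore at most $G'(x_-)\sum_{r\ge2}v_r^2$. So the maximizers are non-degenerate, and compactness gives the quadratic bound.

Finally, $0\le t\log(\delta+\alpha t)-t\log t\le\delta$. Hence $\Phi\to-(\beta-1)h$ uniformly as $\alpha\to1$, and the maximizers approach the vertices of the simplex. $\square$

**Block graphs.** Let $\Gamma$ be a weighted graph on $N$ vertices, with Laplacian $\Delta$ and weighted degrees at most $2N^2$. Put $\eta=N^{-7}$ and $P=\mathrm{Id}-(\delta\eta/\alpha)\Delta$. We assume that $N$ is large or that $\Delta=0$, so that $P$ is symmetric and stochastic.

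Take blocks $V_1,\dots,V_N$ of size $m$, so that $n=Nm$. Set $W_{ij}=P_{ab}/m$ for $i\in V_a$ and $j\in V_b$. The *profile* of a labeling is the $N\times R$ matrix $x_{ar}=|A_r\cap V_a|/m$. Write $x_a$ for its rows and $\bar x$ for their average. Summing the series for $\Omega$ gives, for $i\in A_r\cap V_a$,

$$(\Omega\mathbf 1_{A_r})_i=\delta+(\hat\Omega x)_{ar},\qquad \hat\Omega=\delta\sum_{k\ge1}\alpha^kP^k=(\mathrm{Id}+\eta\Delta)^{-1}-\delta\,\mathrm{Id}.$$

By Stirling's formula, the sum of $(n^n\mathcal L)^\beta$ over the partitions with a given profile $x$ is

$$e^{m\Psi(x)+O(N\log m)},\qquad \Psi(x)=\sum_ah(x_a)+\beta\sum_{a,r}x_{ar}\log\big(\delta+(\hat\Omega x)_{ar}\big)+\beta Nh(\bar x). \tag{6}$$

There are at most $e^{O(N\log m)}$ profiles.

To obtain a simple graph $W'$, join distinct $i\in V_a$ and $j\in V_b$ independently with probability $P_{ab}$. A symmetric matrix whose upper entries are independent, centered and bounded by one has spectral norm $O(\sqrt n)$ with probability $1-o(1)$ [13, §4.4]. Combining this with Hoeffding's inequality, with probability $1-o(1)$ we have $\|W'-mW\|_2=O(\sqrt n)$, and all degrees are $m+O(\sqrt{n\log n})$.

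Suppose that $\epsilon:=\sqrt{n\log n}/m\to0$. Then the transition matrix of $W'$ is within $O(\epsilon)$ of $W$ in spectral norm. Since $\|W\|_2\le1$, the two matrices $\Omega$ are also within $O(\epsilon)$. On both graphs $(\Omega\mathbf 1_A)_i\ge\delta$ for $i\in A$. By Cauchy–Schwarz, every partition then satisfies

$$|\log\mathcal L_{W'}-\log\mathcal L_W|=O(n\epsilon)=O\big(N\sqrt{n\log n}\big). \tag{7}$$

**Proof of Theorem 5.** Take $N=R$ and $\Delta=0$. Then $W'$ consists of $R$ disjoint cliques, and $\Psi(x)=\sum_a\Phi(x_a)+\beta Rh(\bar x)$. By Lemma 3, the maximizers of $\Psi$ are the matrices whose rows are $x^{(1)},\dots,x^{(R)}$ in some order. Each has purity $x_+$. The errors in (6) and (7) are $o(m)$ and $\Psi$ is continuous, so the profile of a draw concentrates at these maximizers. $\square$

**Proof of Theorem 8.** Minimum bisection is NP-hard [7]. Given an instance on $2k$ vertices, put $N=Rk$. Form $\Gamma$ by adding $R-2$ disjoint paths on $k$ vertices each, with edges of weight $N^2$. Call a labeling $\tau$ of $\Gamma$ *balanced* if each label occurs $k$ times. A balanced labeling of least cut weight cuts no heavy edge. It therefore yields a minimum bisection, of size $\mathrm{OPT}<N^2$.

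Build $W'$ with $m=N^{20}$. The errors in (6) and (7), and the logarithm of the number of profiles, are then all $O(mN^{-8})$.

We have $(\hat\Omega x)_{ar}=\alpha x_{ar}-\eta(\Delta x)_{ar}+O(\eta^2N^4)$. Expanding the logarithm in (6) gives

$$\Psi(x)=\sum_a\Phi(x_a)+\beta Nh(\bar x)-\eta J(x)+O(N^{-9}),$$

$$J(x)=\frac\beta\alpha\sum_{a<b}\Gamma_{ab}\sum_r\big(y(x_{ar})-y(x_{br})\big)(x_{ar}-x_{br}).$$

The function $J$ is non-negative and has Lipschitz constant $O(N^3)$. Let $x^\tau$ be the matrix with rows $x^{(\tau(a))}$. Then $J(x^\tau)=J_0\,\mathrm{cut}(\tau)$, where $J_0=2(\beta/\alpha)(y(x_+)-y(x_-))(x_+-x_-)>0$.

Given a profile $x$, let $\tau(a)$ be a most frequent label in $V_a$. Then $x^{(\tau(a))}$ is a maximizer of $\Phi$ nearest to $x_a$. Put $d=\|x-x^\tau\|$ and $\Psi_*=N\Phi_*+\beta N\log R$. Lemma 3 and Pinsker's inequality give

$$\Psi(x)\le\Psi_*-cd^2-cN\|\bar x-\mathbf 1/R\|^2-\eta J(x)+O(N^{-9}).$$

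There are two cases.

* If $\tau$ is not balanced, then $\|\bar x^\tau-\mathbf 1/R\|\ge(x_+-x_-)/N$, while $\|\bar x-\bar x^\tau\|\le d/\sqrt N$. Hence $\Psi(x)\le\Psi_*-c/N$ for large $N$.
* If $\tau$ is balanced, we use $C\eta N^3d-cd^2\le C'\eta^2N^6$ to obtain $\Psi(x)\le\Psi_*-\eta J_0\,\mathrm{cut}(\tau)+O(N^{-8})$.

Conversely, take an optimal balanced $\tau$ and round $x^\tau$ to a profile. All its entries are positive, and $\Psi$ changes by $O(N/m)$. This profile has $\Psi\ge\Psi_*-\eta J_0\,\mathrm{OPT}-O(N^{-8})$. Since $\eta\,\mathrm{OPT}\le N^{-5}$, we conclude that

$$\frac1m\log\big(n^{\beta n}Z_\beta\big)=\Psi_*-J_0N^{-7}\,\mathrm{OPT}+O(N^{-8}). \tag{8}$$

Cut weights are integers. So the same bounds show that, under $\mu_\beta$, the labeling $\tau$ fails to be balanced and optimal with probability at most $\exp(-J_0N^{13}+O(N^{12}))$.

A sampler with total variation error $1/4$ thus finds a minimum bisection with probability at least $3/4-o(1)$, which gives NP = RP.

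For the claim about $Z_\beta$, note that $x_-$ is a simple zero of the explicit function $G$. Hence $\Psi_*$ and $J_0$ can be computed to any inverse polynomial accuracy in polynomial time. By (8), an estimate of $Z_\beta$ within a factor $2$ determines $\mathrm{OPT}$ for large $N$. This gives NP $\subseteq$ BPP, which implies NP = RP. $\square$
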